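# THE PRICE OF AN UNKNOWN GENERATOR: ONE SHADOW POOL SUFFICES FOR REGULAR SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The accuracy of a rule that returns one of $N$ sampled responses can be estimated from labeled outputs of the base generator. The optimal error is understood when the auditor is given the selected density. An auditor who can only sample must estimate that density by placing each labeled response in fresh pools, and the existing general guarantee calls for up to order $N$ pools per label. We show that one pool is enough whenever the selector is *regular*: an extra candidate never raises the chance of a candidate already present. One pool inflates the second moment of the weights by at most $2+2/N$. For random-priority selectors, including soft best-of-$N$, the optimal constant is $2-1/N$, and every reachable output law has such a selector. A tuning-free estimator then attains the known-density minimax risk, up to a universal constant, for every generator and label budget. Regularity cannot be dropped. Plurality voting can have density at most two and still force every auditor to spend order $N^2$ generations per label to reach that risk.

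## 1 INTRODUCTION

Test-time selection changes which responses a system returns, so labels collected on the base generator must be reweighted before they describe the selected system. If $w$ is the density of the selected law relative to the base law, the optimal error from $L$ labels is governed by an *audit profile* of $w$ (Anonymous, 2027). For large $L$, this error has order $m_2/L$, where $m_2=\mathbb Ew^2$.

The density is seldom available. It is $N$ times the probability that a response wins against $N-1$ unseen competitors, so it depends on the generator's whole response distribution. *Shadow replay* estimates it by generating the competitors. With $B$ companion pools per label, and access to the selector's choice probabilities $p_1,\dots,p_N$, the estimated weight has second moment

$$
m_2+\frac{\gamma-m_2}{B},\qquad \gamma=N\,\mathbb E\sum_{i=1}^Np_i^2 . \tag{1}
$$

Anonymous (2027, Theorem L.1) proves this identity and the bounds $m_2\le\gamma\le N$.

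These bounds leave a wide range. Take a softmax selector with $N=1024$ and $m_2=4$. They certify a second moment of $2m_2$ only at $B=255$, which costs about 261,000 generations per label. The guarantee is weakest for mild selection, where reusing labels is most attractive.

We ask: *how much more concentrated can a selector be within a pool than in its output law?* An elementary axiom of stochastic choice limits the ratio $\gamma/m_2$ to essentially two (Theorem 4.1). In the example, one pool gives the guarantee previously certified for 255. The axiom costs no accuracy, because every reachable law has a realization that satisfies it (Theorem 4.2).

Second moments can overstate finite-sample risk, so we also compare the entire audit profiles (Theorem 5.1). This yields an estimator that knows nothing about the generator and competes with the best estimator that knows it completely (Theorem 5.2). For plurality voting, where competitors can help a response, order $N$ pools per label are both necessary and sufficient in the worst case (Theorem 6.1).

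## 2 Related Work

Our starting point is the reachable set, audit profile, and replay construction of Anonymous (2027). Two other recent papers address unknown weights for best-of-$N$. Schweisthal et al. (2026) construct a sample-only doubly robust estimator, which reaches known-weight efficiency at fixed $N$ as the label count and auxiliary pool grow. Sarkar & Baichoo (2026) show that unknown score percentiles cost an asymptotic factor $4/e$ when labels are chosen adaptively at one question and generations are the bottleneck. Those results give sharp asymptotics by using score ranks. Ours hold at finite budgets for all regular selectors.

Ma et al. (2022) obtain finite-sample minimax off-policy evaluation with a known logging policy, and show that not knowing it can be costly in bandit problems. Weight truncation and data-dependent winsorization are established techniques (Ionides, 2008; Orenstein, 2022). We use a simple version of the latter.

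The quantity $1/\sum_ip_i^2$ is the effective sample size of importance sampling, whose large-sample relation to $\chi^2$ divergence is classical (Agapiou et al., 2017). Phan et al. (2026) compare a within-pool KL estimate with the KL divergence of the resampled output law. Evaluation requires a multiplicative comparison of second moments, which a KL comparison does not supply.

Two special cases foreshadow our constant. For priority selectors with $N=2$, our bound follows from Daniels' (1950) inequality between Kendall's and Spearman's coefficients. Devroye et al. (2017) show that the normalized measure of a Euclidean Voronoi cell has limiting mean one and second moment at most two. This is the selector that returns the candidate nearest to a random query.

Regularity and random utility come from Block & Marschak (1960). Our proof uses analogues of the substitutes and aggregate-demand conditions of Hatfield & Milgrom (2005). Its main step applies the capacity argument of Artstein (1983) and Border (1991) to the candidates that a newcomer *displaces*.

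## 3 Selectors and Shadow Weights

Let $X$ be a prompt, $Z\mid X\sim P_X$ a base response, and $Y\in\{0,1\}$ its label, with conditional mean $\eta(X,Z)$. Spaces are standard Borel, atoms are allowed, and $N,L\ge2$. We usually suppress the prompt.

A permutation-equivariant selector is described by the probability $p(z\mid c)$ of returning $z$ when the other candidates form the tuple $c$. It is fixed independently of the audit and does not see labels. Given $X$, let $C$ consist of $N-1$ fresh base responses. Define

$$
W=Np(Z\mid C),\qquad w=\mathbb E[W\mid X,Z],\qquad A_w=\mathbb E[w\eta]. \tag{2}
$$

We call $W$ the *shadow weight*. By exchangeability, $w$ is the selected density and $A_w$ is the selected accuracy. Also $\mathbb EW=1$ and $\mathbb EW^2=\gamma$. A density is *reachable* if some $N$-candidate selector produces it.

**Definition 3.1 (Regular and priority selectors).** A selector is *regular* if it extends to selectors on pools of sizes $1,\dots,N+1$ such that

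$$
p(z\mid c,y)\le p(z\mid c) \tag{3}
$$

for every added candidate $y$. A *priority selector* draws a shared seed $\xi$ and i.i.d. individual seeds $V_i$, then returns a maximizer of a measurable function $u(X,\xi,Z_i,V_i)$. Ties are broken by independent uniform keys.

Priority selectors are regular. They include best-of-$N$ with tied or noisy scores, softmax selection through Gumbel noise, and mixtures of these rules. After symmetrization, they also include the executable frontier policies of Anonymous (2027).

The regular class is larger. Choosing uniformly among the $k$ highest of $N$ continuous scores is regular, but is not a priority rule when $1<k<N$. Indeed, a priority rule that can prefer a lower score to a higher one returns the lowest of $N$ scores with positive probability.

For a nonnegative random variable $F$ with mean one, define its audit radius by

$$
\omega_L(F)=\sup\{\mathbb E[Fh]:0\le h\le1,\ \mathbb Eh^2\le1/L\}. \tag{4}
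$$

Let $R_L^*(w)$ be the minimax mean-squared error (MSE) for $A_w$, over all $0\le\eta\le1$, from $L$ i.i.d. labeled base draws when the base law and $w$ are known. Theorem 4.2 of Anonymous (2027) states that

$$
c_0\,\omega_L(w)^2\le R_L^*(w)\le\tfrac14\omega_L(w)^2,
\qquad c_0=\frac{1-1/\sqrt3}{32}. \tag{5}
$$

This is our benchmark.

## 4 The Factor-Two Law

Jensen's inequality gives $m_2\le\gamma$. Regularity reverses it up to a constant.

**Theorem 4.1 (Concentration within a pool).** *For every base law, a regular selector satisfies*

$$
\gamma\le\Big(2+\frac2N\Big)m_2, \tag{6}
$$

*and a priority selector satisfies*

$$
\gamma\le\Big(2-\frac1N\Big)m_2. \tag{7}
$$

The proof of (6) reveals companions one at a time. Each variance increment is controlled by the probability that a new companion takes away from the labeled response. The newcomer can take only as much as it wins, and only from responses present in its pool. The displaced mass therefore obeys a capacity constraint, which bounds each increment in terms of the second moment already accumulated (Appendix A). Inequality (7) follows from a counting argument on $2N-1$ candidates (Appendix B).

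The factor two is needed at both extremes of concentration. Continuous-score best-of-$N$ has $\gamma=N$ and $m_2=N^2/(2N-1)$, so it attains (7). At the other extreme, let responses be uniform on a circle, and return the first one clockwise from a uniform point. Then $m_2=1$ and $\gamma=2N/(N+1)$.

**Theorem 4.2 (Realization without loss of accuracy).** *Every reachable density is produced by a priority selector. Moreover,*

$$
\sup_{\text{base laws}}\ \sup_{w\text{ reachable}}\ \inf_{\text{selectors producing }w}\ \frac{\gamma}{m_2}=2-\frac1N. \tag{8}
$$

Theorem 4.1 also makes the divergence of the selected law observable. Write $\mathrm{ESS}=1/\sum_ip_i^2$, and let $Q$ and $\mu$ be the selected and base laws of $(X,Z)$. For softmax selection with any reward and temperature,

$$
\frac N{2N-1}\,\mathbb E\frac N{\mathrm{ESS}}
\ \le\ 1+\chi^2(Q\|\mu)\ \le\ \mathbb E\frac N{\mathrm{ESS}}. \tag{9}
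$$

Here $Q$ is the actual output law at budget $N$. No moment condition on the rewards is needed, and $Q$ may be far from the exponentially tilted law.

## 5 Evaluation from One Pool

A rare region can dominate $m_2$ while contributing little to minimax risk (Anonymous, 2027, Proposition I.1). Thus (6) alone does not give an optimal audit. We need a comparison that survives clipping at every level.

**Theorem 5.1 (Preservation of the audit profile).** *For every regular selector, base law, and $L$,*

$$
\omega_L(w)\le\omega_L(W)\le3\,\omega_L(w). \tag{10}
$$

The proof clips the selector by randomly removing strongly favored responses from its pool. The removal rates are chosen so that the remaining density stays below a prescribed level. Regularity ensures that removals only help the survivors, and the factor-two law still applies (Appendix C).

The best clipping threshold depends on the unknown generator, but the sample supplies an adequate one. Generate one pool for each labeled response, obtaining $W_1,\dots,W_L$. Let $W_{(2)}$ be their second-largest value, and set

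$$
\widehat A=\frac12+\frac1L\sum_{\ell=1}^L\big(W_\ell\wedge W_{(2)}\big)\big(Y_\ell-\tfrac12\big). \tag{11}
$$

**Theorem 5.2 (One-pool evaluation law).** *For every regular selector, base law, and correctness function,*

$$
\big(\mathbb E(\widehat A-A_w)^2\big)^{1/2}\le\tfrac32\,\omega_L(W)\le\tfrac92\,\omega_L(w). \tag{12}
$$

*In particular, the MSE of $\widehat A$ is at most a universal multiple of $R_L^*(w)$.*

The companions do not depend on the selector. A bank that stores $N-1$ unlabeled responses beside each label is therefore rate-optimal for each prespecified regular selector with budget at most $N$. By Theorem 4.2, every reachable law of audit radius $r$ has an implementation that such a bank evaluates with root-MSE at most $9r/2$. This covers the whole accuracy–audit frontier.

If the selector exposes only its choices, replace $p$ by the winning frequency over $S$ independent replays of the same pool. The last bound in (12) becomes

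$$
\tfrac32\big(3+\sqrt{N/S}\big)\,\omega_L(w). \tag{13}
$$

Thus $N$ selector calls per label suffice, with no further generation.

### 5.1 Stopping before the pool is complete

Under regularity, a response that is losing cannot recover. This permits the classical Russian-roulette device (Kahn, 1956) when choice probabilities are available on partial pools.

Fix $t\in[1,N]$ and draw an independent $V\sim\mathrm{Unif}[0,1]$. Add companions one at a time. Stop with weight $W^\circ=0$ as soon as $Np(Z\mid C_{1:k})<tV$. If this does not occur for any $k\le N-1$, put $W^\circ=\max\{W,t\}$.

**Proposition 5.3 (Generation cost).** *For a regular selector, the estimator $\frac12+\frac1L\sum_\ell W^\circ_\ell(Y_\ell-\frac12)$ is unbiased and has MSE at most $(3m_2+t)/(4L)$. It uses at most $(N/t)(1+\log t)$ companions per label in expectation.*

Take $t$ of order $m_2$, for example $t=\gamma$. Root-MSE $\varepsilon\le1$ then requires $O(m_2/\varepsilon^2)$ labels and $O(N\log(em_2)/\varepsilon^2)$ expected generations. The generation bound supplied by (1) and $\gamma\le N$ is $O(N^2/\varepsilon^2)$.

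## 6 The Cost of Voting

Plurality voting, as used in self-consistency (Wang et al., 2023), returns a uniformly chosen candidate among those with the most frequent value. It is irregular because a duplicate can turn a loser into a winner. This creates a cost that no estimator avoids.

**Theorem 6.1 (Quadratic cost without regularity).** *For each $N\ge3$, there is a class of base laws on which plurality voting has $w\le2$, and hence $R_L^*(w)\le1/(2L)$, with the following property. Any audit using $L$ labeled base draws and at most $G\ge1$ unlabeled generations, at adaptively chosen prompts, has worst-case MSE over this class and over $\eta$ at least*

$$
c\min\{1,N^2/G\}, \tag{14}
$$

*where $c>0$ is universal.*

To reach MSE $O(1/L)$ as $L$ grows, the audit needs $\Omega(N^2)$ generations per label. Shadow replay with $B=N$ attains this order by (1). The worst-case replay guarantee is therefore optimal for general selectors, while regularity saves a factor of order $N$.

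## 7 Discussion

The output law determines how many labels an audit needs. The way that law is implemented determines how much generation is needed to use those labels. Since every reachable law has a regular implementation, a designer can provide inexpensive external evaluation without changing accuracy.

The optimal constant for all regular selectors lies between $2-1/N$ and $2+2/N$. We do not determine it at finite $N$, and we have not optimized the constants in Section 5. The voting lower bound uses many prompts, many rare answers, and unrestricted correctness, so voting over a small answer set may be cheaper to audit. All results are theoretical and concern selectors fixed before the audit labels are seen.

## A Proof of the Factor-Two Law for Regular Selectors

Both sides of (6) average over prompts, so fix a prompt with base law $P$. Put $n=N-1$. All unspecified responses are independent draws from $P$.

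We prove a more general statement, needed in Appendix C. Let $f(z\mid c)\ge0$ be bounded, measurable, and symmetric in $c$, for $|c|\in\{n,N\}$. For $|c|=n$, define the mass displaced by a newcomer $y$:

$$
\delta(y,z\mid c)=f(z\mid c)-f(z\mid c,y).
$$

Assume

$$
\delta\ge0,\qquad \sum_{i=1}^N\delta(y,z_i\mid z_{-i})\le f(y\mid z_1,\dots,z_N). \tag{15}
$$

The second condition says that adding a candidate cannot reduce the total mass allocated to the pool. A regular selector satisfies it with equality.

**Proposition A.1.** *Under (15), with $|C|=n$,*

$$
\mathbb Ef(Z\mid C)^2\le(2+2/N)\,\mathbb E\big(\mathbb E[f(Z\mid C)\mid Z]\big)^2.
$$

### A.1 Two capacity lemmas

The first lemma is a fixed-sample-size substitute for the correlation inequality of Harris (1960).

**Lemma A.2.** *Let $R=(R_1,\dots,R_m)$ be i.i.d. Suppose $0\le F(R)\le F^-(R_{-j})$ for every $j$, and put $a=\mathbb EF^-<\infty$. For every measurable $A$,*

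$$
\mathbb E[F;\ R_j\in A\text{ for some }j]\le a\{1-(1-P(A))^m\}.
$$

*Proof.* Put $\rho=1-P(A)$ and $e=a-\mathbb EF$. Let $E_j$ be the event that $R_1,\dots,R_j$ avoid $A$, and set $T_j=\mathbb E[F;E_j]$. The variable $e_j=F^-(R_{-j})-F(R)$ is nonnegative with mean $e$. Since $F^-(R_{-j})$ does not involve $R_j$,

$$
T_j=\rho T_{j-1}+\rho\,\mathbb E[e_j;E_{j-1}]-\mathbb E[e_j;E_j]\ge\rho T_{j-1}-(1-\rho)e.
$$

Thus $T_j+e\ge\rho(T_{j-1}+e)$. As $T_0+e=a$, we obtain $\mathbb EF-T_m=a-(T_m+e)\le a(1-\rho^m)$. ∎

**Lemma A.3.** *Let $d\ge0$, $m\ge1$, and $0\le\beta\le a$. If*

$$
m\int_Ad\,dP\le\min\{a[1-(1-P(A))^m],\ a-\beta\}
$$

*for every measurable $A$, then $(2m-1)\int d^2dP\le a^2-\beta^2$.*

*Proof.* We may assume $a>0$. Put $s=(\beta/a)^{1/m}$ and $g(t)=a(1-t)^{m-1}\mathbf 1\{t\le1-s\}$. Let $d^\downarrow$ be the decreasing rearrangement of $d$. The hypothesis gives

$$
\int_0^td^\downarrow\le\int_0^tg
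$$

at $t=P(d>\lambda)$ and $t=P(d\ge\lambda)$, for every $\lambda$. Between these two points, the left side is linear and the right side is concave. The inequality therefore holds for all $t\in[0,1]$.

By the layer-cake formula, $\int d^\downarrow h\le\int gh$ for every nonnegative nonincreasing $h$. Taking $h=d^\downarrow$ and then $h=g$ gives

$$
\int d^2dP\le\int_0^1g^2=\frac{a^2(1-s^{2m-1})}{2m-1}\le\frac{a^2-\beta^2}{2m-1}.\qquad∎
$$

### A.2 Proof of Proposition A.1

For $0\le k\le n$ and $|c|=k$, average over $n-k$ additional companions $R$:

$$
f_k(z\mid c)=\mathbb Ef(z\mid c,R),\qquad d_k(y,z\mid c)=\mathbb E\delta(y,z\mid c,R).
$$

Put $M_k=\mathbb Ef_k^2$ and $\Delta_k=\mathbb Ed_k^2$, with all arguments drawn from $P$. Jensen's inequality shows that $\Delta_k$ is nondecreasing. We must bound $M_n$ in terms of $M_0$.

**Step 1: variance increments.** Let $1\le k\le n$ and $|c|=k-1$. Adding and subtracting the allocation with both $y$ and $y'$ present gives

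$$
f_k(z\mid c,y)-f_k(z\mid c,y')=d_k(y',z\mid c,y)-d_k(y,z\mid c,y').
$$

As in the Efron–Stein (1981) argument, half the mean square of the left side equals $M_k-M_{k-1}$. Both terms on the right are nonnegative, so their squared difference is at most the sum of their squares. Hence

$$
M_k-M_{k-1}\le\Delta_k. \tag{16}
$$

**Step 2: capacity of the displaced mass.** Fix $1\le k\le n$, a newcomer $y$, and a tuple $c$ of length $k$. Let $R$ have length $m=N-k$, and define

$$
F(R)=f(y\mid c,R),\quad a=f_k(y\mid c),\quad d(z)=d_k(y,z\mid c),\quad
\beta=\sum_{i=1}^kd_{k-1}(y,c_i\mid c_{-i}).
$$

Apply (15) to the pool $(c,R)$:

$$
\sum_{i=1}^k\delta(y,c_i\mid c_{-i},R)+\sum_{j=1}^m\delta(y,R_j\mid c,R_{-j})\le F(R). \tag{17}
$$

Also $F(R)\le f(y\mid c,R_{-j})$, and the right side has mean $a$. Taking expectations in (17) gives $\beta+m\int d\,dP\le a$.

Next, keep in (17) only the terms of the second sum with $R_j\in A$. Their sum is at most $F(R)$ and vanishes unless $R$ meets $A$. Lemma A.2 gives

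$$
m\int_Ad\,dP\le a\{1-(1-P(A))^m\}.
$$

Lemma A.3 now yields $(2m-1)\int d^2dP+\beta^2\le a^2$. The summands of $\beta$ are nonnegative, so $\beta^2$ is at least the sum of their squares. Averaging over $(y,c)$ proves

$$
\big(2(n-k)+1\big)\Delta_k+k\Delta_{k-1}\le M_k. \tag{18}
$$

**Step 3: telescoping.** Combine (16) and (18), and use $\Delta_k\ge\Delta_{k-1}$:

$$
(2n-k)\Delta_{k-1}\le2(n-k)\Delta_k+k\Delta_{k-1}\le M_{k-1}.
$$

For $1\le j\le n-1$, take $k=j+1$ and apply (16) again. This gives

$$
(2n-2-j)M_j\le(2n-1-j)M_{j-1}.
$$

Telescoping shows that $(n-1)M_{n-1}\le(2n-2)M_0$. Thus $M_{n-1}\le2M_0$ for $n\ge2$, and the same bound is trivial for $n=1$.

**Step 4: the last companion.** By (15),

$$
\sum_{i=1}^N\delta(y,z_i\mid z_{-i})^2\le f(y\mid z_{1:N})^2
\le f(y\mid z_{1:n-1},z_n)\,f(y\mid z_{1:n-1},z_N).
$$

Taking expectations gives $N\Delta_n\le M_{n-1}$. By (16),

$$
M_n\le(1+1/N)M_{n-1}\le(2+2/N)M_0.
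$$

This proves Proposition A.1. Taking $f=p$ proves (6). ∎

## B Priority Selectors and Realization

### B.1 Proof of the sharp inequality (7)

Fix the prompt, put $n=N-1$, and draw $2n+1$ candidates. Two independent runs of the priority mechanism give linear orders $\sigma,\sigma'$ on their indices. Independently, choose a uniform $N$-subset $I$. Then

$$
\gamma/N=\mathbb P(\sigma\text{ and }\sigma'\text{ have the same winner in }I). \tag{19}
$$

For each index $j$, split the other indices uniformly into two ordered groups $C_j,C'_j$ of size $n$. Let $E_j$ be the event that $j$ beats all of $C_j$ under $\sigma$ and all of $C'_j$ under $\sigma'$. Given $Z_j$, these two wins are independent, each with probability $w(Z_j)/N$. Therefore

$$
\sum_j\mathbb P(E_j)=(2N-1)m_2/N^2. \tag{20}
$$

We compare (19) and (20) conditionally on the two orders. Let $U_j,U'_j$ be the sets of indices above $j$ in $\sigma,\sigma'$, with sizes $a_j,b_j$. Call $j$ *undominated* if $U_j\cap U'_j=\varnothing$.

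Suppose $i$ is the common winner in $I$. Among the indices weakly above $i$ in both orders, let $j$ be the highest under $\sigma$. Then $j$ is undominated. Moreover, $I$ avoids $U_j\cup U'_j$, since each member of that union beats $i$ in at least one order.

Write $(r)_k$ for the falling factorial. For any undominated $j$,

$$
\mathbb P(I\text{ avoids }U_j\cup U'_j\mid\sigma,\sigma')
=\frac{(n)_{a_j+b_j}}{(2n+1)_{a_j+b_j}}
\le\frac{(n)_{a_j}(n)_{b_j}}{(2n)_{a_j+b_j}}
=\mathbb P(E_j\mid\sigma,\sigma').
$$

The last equality holds because $E_j$ means $U_j\subseteq C'_j$ and $U'_j\subseteq C_j$. A union bound over undominated indices shows that (19) is at most (20). This is (7). ∎

### B.2 Proof of Theorem 4.2

A selector can return a member of $A$ only when the pool meets $A$. A reachable density therefore obeys

$$
\int_Aw_x\,dP_x\le1-(1-P_x(A))^N.
$$

Interpolating as in Lemma A.3 gives $\int_0^tw_x^\downarrow\le1-(1-t)^N$ for all $t$, with equality at $t=1$. Thus $w_x(Z)$ is below $NU^{N-1}$ in convex order, where $U$ is uniform on $[0,1]$.

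Strassen's (1965) theorem states that integrable laws in convex order admit a martingale coupling. Leskelä & Vihola (2017) show that the coupling can be chosen measurably when the two laws depend measurably on a parameter. Hence there is a kernel generating $\Gamma$ from $(x,w_x(Z))$ such that

$$
\Gamma\mid X\sim NU^{N-1},\qquad \mathbb E[\Gamma\mid X,Z]=w.
$$

Draw $\Gamma_i$ independently for each candidate and return the largest. This is a priority selector. A candidate with value $\Gamma$ beats $N-1$ independent competitors with probability $\Gamma/N$, so the selected density is $w$. Inequality (7) gives the upper bound in (8).

For the lower bound, take uniform responses and $w(z)=Nz^{N-1}$. Any selector producing $w$ returns a response whose mean equals $\mathbb E\max_iZ_i$. It must therefore return the maximum almost surely. Hence $\gamma=N$, whereas $m_2=N^2/(2N-1)$. ∎

## C Proof of the Profile Comparison

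For $\tau>0$, put $H_\tau(t)=(t\wedge\tau)^2+2\tau(t-\tau)_+$. We use the representation

$$
\omega_L(F)=\inf_{\tau>0}\Omega_\tau(F),\qquad
\Omega_\tau(F)=\frac\tau{2L}+\frac{\mathbb EH_\tau(F)}{2\tau}, \tag{21}
$$

which is equation (34) of Anonymous (2027). To verify it on any probability space, note that $Fh\le\tau h^2/2+H_\tau(F)/(2\tau)$ for $0\le h\le1$, with equality at $h=1\wedge(F/\tau)$. If $\mathbb P(F>0)>1/L$, choose $\tau$ so that this $h$ has $\mathbb Eh^2=1/L$. Otherwise use $h=\mathbf 1\{F>0\}$ and let $\tau\downarrow0$.

The first inequality in (10) follows from $w=\mathbb E[W\mid X,Z]$. For the second, fix $\tau>0$.

**Step 1: thinning the pool.** Given a retention probability $\theta(x,z)\in[0,1]$, let $c^\theta$ retain each member of $c$ independently. Define

$$
f_\theta(z\mid c)=\theta(z)\,\mathbb Ep(z\mid c^\theta),\qquad
v_\theta(z)=N\,\mathbb Ep(z\mid C^\theta).
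$$

By regularity, $f_\theta$ cannot increase when a companion is added. Its total over a pool is $1-\prod_i(1-\theta(z_i))$, which is nondecreasing in the pool. Thus $f_\theta$ satisfies (15). Regularity also shows that $v_\theta\ge w$ and, by coupling the retention coins, that $v_\theta$ is nonincreasing in $\theta$.

Start from $\theta_0=1$ and iterate $\theta_{j+1}=1\wedge(\tau/v_{\theta_j})$, with $\tau/0=\infty$. This map preserves order, so the iterates decrease to a measurable limit $\theta$. Dominated convergence gives $v_{\theta_j}\to v_\theta$, and hence $\theta=1\wedge(\tau/v_\theta)$.

Put $\widetilde W=Nf_\theta(Z\mid C)$ and $\widetilde w=\mathbb E[\widetilde W\mid X,Z]=v_\theta\wedge\tau$. Then

$$
\theta W\le\widetilde W,\qquad w\wedge\tau\le\widetilde w\le\tau,\qquad
\mathbb E\widetilde w\le1,\qquad \widetilde w=\tau\text{ on }\{\theta<1\}. \tag{22}
$$

**Step 2: retained and removed mass.** Write $u=w\wedge\tau$, $b=\mathbb E(w-\tau)_+$, and $H=\mathbb EH_\tau(w)=\mathbb Eu^2+2\tau b$. Since $\mathbb Eu=1-b$, (22) gives $\mathbb E(\widetilde w-u)\le b$. Proposition A.1 and $2+2/N\le3$ imply

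$$
\mathbb E\widetilde W^2\le3\,\mathbb E\widetilde w^2
\le3\{\mathbb Eu^2+2\tau\,\mathbb E(\widetilde w-u)\}\le3H.
$$

On $\{\theta<1\}$, we have $u\le u^2/\tau+(\tau-u)=u^2/\tau+(\widetilde w-u)$. Therefore

$$
\mathbb E[(1-\theta)W]\le\mathbb E[w;\theta<1]\le b+\mathbb Eu^2/\tau+b=H/\tau.
$$

**Step 3: conclusion.** For every $h$ admissible in (4), Cauchy–Schwarz and the arithmetic–geometric mean inequality give

$$
\mathbb E[Wh]\le\sqrt{\frac{3H}L}+\frac H\tau\le\frac{3\tau}{2L}+\frac{3H}{2\tau}=3\,\Omega_\tau(w).
$$

Take the supremum over $h$ and the infimum over $\tau$. ∎

## D Proof of the One-Pool Evaluation Law

### D.1 Proof of Theorem 5.2 and bound (13)

The pairs $(W_\ell,Y_\ell)$ are i.i.d. Since the companions are independent of $Y$ given $(X,Z)$, we have $\mathbb E[W(Y-\frac12)]=A_w-\frac12$.

Fix $\tau>0$ and put $b=\mathbb E(W-\tau)_+$. Let $\widehat A_\tau$ be (11) with threshold $\tau$ in place of $W_{(2)}$. Its absolute bias is at most $b/2$, and its variance is at most $\mathbb E(W\wedge\tau)^2/(4L)$. Hence

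$$
\|\widehat A_\tau-A_w\|_2\le\tfrac12\Big(\sqrt{\mathbb E(W\wedge\tau)^2/L}+b\Big)\le\tfrac12\Omega_\tau(W). \tag{23}
$$

Let $r_\ell=(W_\ell\wedge W_{(2)}-\tau)_+$ and $T=\sum_\ell r_\ell$. The two largest $r_\ell$ are equal, so each is at most $T/2$ and $\sum_\ell r_\ell^2\le T^2/2$. It follows that

$$
T^2\le2\sum_{\ell\ne\ell'}r_\ell r_{\ell'}\le2\sum_{\ell\ne\ell'}(W_\ell-\tau)_+(W_{\ell'}-\tau)_+.
$$

Independence gives $\mathbb ET^2\le2L^2b^2$.

If $W_{(2)}\le\tau$, the two estimators differ in at most one weight, by at most $\tau$. Otherwise their weights differ by a total of $T$. Thus

$$
\|\widehat A-\widehat A_\tau\|_2\le\frac{\tau+\|T\|_2}{2L}\le\frac\tau{2L}+\frac b{\sqrt2}\le\Omega_\tau(W).
$$

Add (23), minimize over $\tau$, and apply Theorem 5.1. This proves (12), and (5) gives the minimax comparison.

The same argument applies to the weight $W^{(S)}$ from $S$ sampled choices. Its binomial variance gives $\mathbb E(W^{(S)}-W)^2\le N/S$. Therefore

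$$
\omega_L(W^{(S)})\le\omega_L(W)+\sqrt{N/(SL)}.
$$

The constant function $h=L^{-1/2}$ shows that $\omega_L(w)\ge L^{-1/2}$, which proves (13). ∎

### D.2 Proof of Proposition 5.3

Generate all companions in advance for the analysis. By regularity, the response survives exactly when $W\ge tV$, which has conditional probability $1\wedge(W/t)$. Hence $W^\circ$ is conditionally unbiased for $W$, and

$$
\mathbb E(W^\circ)^2=\mathbb E[W\max\{W,t\}]\le\gamma+t\le3m_2+t.
$$

This gives the unbiasedness and MSE claims.

Companion $j$ is requested only if $Np(Z\mid C_{1:j-1})\ge tV$. Exchangeability gives $\mathbb Ep(Z\mid C_{1:j-1})=1/j$. The expected number of requests is therefore at most

$$
\sum_{j=1}^{N-1}\min\Big\{1,\frac N{tj}\Big\}\le\int_0^N\min\Big\{1,\frac N{ts}\Big\}\,ds=\frac Nt(1+\log t).\qquad∎
$$

## E Proof of the Voting Lower Bound

**The class.** Put $D=\binom{N-1}2$, so that $D\ge N^2/9$. Prompts are uniform on a finite set of arbitrary size. At each prompt, half the response mass is uniform on $[0,1]$. The other half is divided equally among $D$ distinct, unknown atoms.

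By symmetry, $w$ is constant on the atoms and constant off them. Each part has base mass $1/2$, so $w\le2$. By (5), $R_L^*(w)\le m_2/(4L)\le1/(2L)$.

Let $\kappa$ be the probability that $N-1$ draws contain a repeated value. Almost surely, the winner is a non-atom exactly when the pool has no repetition and the uniform tie-break chooses a non-atom. By exchangeability, this has probability $(1-\kappa)/2$.

Let $J$ count the equal pairs among $N-1$ draws. Each of the $D$ pairs is equal with probability $1/(4D)$, so $\mathbb EJ=1/4$. Separating identical, disjoint, and overlapping pairs gives

$$
\mathbb EJ^2\le\frac14+\frac1{16}+\frac{N-3}{4D}\le\frac{19}{48}.
$$

Thus $\kappa\ge(\mathbb EJ)^2/\mathbb EJ^2\ge3/19$.

For $0<\varepsilon\le1/4$, let $\eta_\pm$ equal $\frac12\pm\varepsilon$ on the atoms and $\frac12\mp\varepsilon$ elsewhere. The selected accuracies are $\frac12\pm\varepsilon\kappa$, whatever the atom locations.

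**A more informative experiment.** Use $10L^2$ prompts, and give the atom locations an i.i.d. uniform prior. With probability at least $0.95$ under either sign, the $L$ labeled prompts are distinct. Condition on this event.

The $\ell$th labeled observation and its atom set can then be generated as follows. Draw a uniform $Z_\ell$ and an independent fair bit $T_\ell$. If $T_\ell=1$, make $Z_\ell$ the first atom. Otherwise draw the first atom independently. Draw the remaining atoms independently, and generate $Y_\ell$ so that

$$
\mathbb P_\pm(Y_\ell=T_\ell\mid T_\ell)=\tfrac12\pm\varepsilon.
$$

Under both signs, $Y_\ell$ is fair and independent of $Z_\ell$.

Reveal all atoms to the auditor, except the first atom at each labeled prompt. Whenever a generation draws one of these hidden atoms, reveal that fact together with $T_\ell$. This extra information can only help.

**The information bound.** Each generation causes such a disclosure with conditional probability at most $1/(2D)$, whatever the bits $T_\ell$ and the past. Until its first disclosure, $T_\ell$ depends on the transcript only through $Y_\ell$. That disclosure contributes

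$$
\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\varepsilon)\,\|\,\mathrm{Ber}(\tfrac12-\varepsilon)\big)
=2\varepsilon\log\frac{1+2\varepsilon}{1-2\varepsilon}\le16\varepsilon^2.
$$

All other observations, including the atom's value given $T_\ell$, have the same conditional law under both signs. The chain rule therefore bounds the divergence between the two transcript laws by $8\varepsilon^2G/D$.

Choose $\varepsilon^2=\frac1{16}\min\{1,D/G\}$. Pinsker's inequality bounds the conditional total variation by $1/2$, so the unconditional total variation is at most $0.55$. Le Cam's two-point inequality gives worst-case MSE at least

$$
\frac{1-0.55}2\,\varepsilon^2\kappa^2\ge c\min\{1,N^2/G\}.
$$

This proves Theorem 6.1. ∎
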